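# Extreme particles of weakly confining discrete β-ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete $\beta$-ensembles on the whole line, with $\beta=2\theta>0$, whose potential equals $2\log|x|+v_0+2v/x+O(|x|^{-1-\alpha})$ at infinity. Both tails of the equilibrium measure are then $(c+o(1))/x$. When $c>0$, we prove that the extreme particles are of order $N^2$ and that their reciprocals converge to the Hua–Pickrell process, provided that $\theta$ is rational or the potentials are uniformly semiconcave. Nothing else is assumed about the equilibrium measure. The proviso cannot be dropped: for every irrational $\theta>1/2$, convergence fails for a generic small, continuous, compactly supported perturbation of the Cauchy potential. The proof rests on a uniqueness theorem for the DLR equations of the Hua–Pickrell process, among configurations with a given density and a convergent principal value. We also find the equilibrium measure of the discrete Cauchy ensemble for $\theta>\pi$, answering a question of Dimitrov and Zhang.

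## 1. Introduction and main results

Borodin, Gorin and Guionnet [BGG] introduced discrete $\beta$-ensembles as lattice versions of the log-gases of random matrix theory. Dimitrov and Zhang [DZ] proved a large deviation principle for these models that covers *weakly confining* potentials, which grow just fast enough to hold the particles. The equilibrium measure may then have unbounded support. In that case there is no edge, and the large deviation principle does not say where the outermost particles are. We determine their scale and their joint limit law when the equilibrium measure has Cauchy tails.

Section 1.1 describes the limit, which comes from the continuous theory. Section 1.2 contains the discrete model and our results.

### 1.1. Continuous setting

Fix $\theta>0$ and put $\beta=2\theta$. The continuous log-gas with potential $V_N$ is the probability measure on $x_1>\dots>x_N$ with density proportional to
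$$\prod_{i<j}(x_i-x_j)^{2\theta}\prod_{i=1}^N e^{-\theta NV_N(x_i)}.\tag{1.1}$$
When $V_N\to V$, its global behavior is governed by the minimizer of
$$E_V(\mu)=\iint k_V(x,y)\,\mu(dx)\mu(dy),\qquad k_V(x,y)=-\log|x-y|+\tfrac12V(x)+\tfrac12V(y).$$
Hardy [H] proved the corresponding large deviation principle for potentials that grow like $2\log|x|$.

One weakly confining family is exactly solvable. For $\delta=a+\mathrm ib$ with $a>-1/2$, take
$$e^{-\theta NV_N(x)}=(1+x^2)^{-\theta(N-1)-1-a}\,e^{-2b\arctan x}.\tag{1.2}$$
The substitution $x=\cot(\varphi/2)$ turns (1.1) into the circular Jacobi ensemble of [BNR]. The configuration $\{2N/x_i\}$ converges in law to the *Hua–Pickrell process* $\mathrm{HP}_{\beta,\delta}$. This is due to Borodin and Olshanski [BO] for $\beta=2$. For general $\beta$ see [AN] and [LV]; the latter identifies the limit with the spectrum of a random Dirac operator. For $\delta=0$ the limit is the $\mathrm{Sine}_\beta$ process of [KS, VV].

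On the circle, $x=\infty$ is a bulk point that carries a Fisher–Hartwig singularity. Bulk universality without a singularity is proved for general $\beta$ and regular potentials in [BEY, BFG]. Root singularities at $\beta=2$ are treated in [KV].

### 1.2. Discrete setting and main results

Let $\mathbb W_N$ be the set of $\ell=(\ell_1,\dots,\ell_N)$ with $\ell_i=\lambda_i+(N-i)\theta$, where $\lambda_1\ge\dots\ge\lambda_N$ are integers. The discrete $\beta$-ensemble $\mathbb P_N$ is the probability measure on $\mathbb W_N$ proportional to
$$\mathcal W_N(\ell)=\prod_{i<j}Q_\theta(\ell_i-\ell_j)\prod_{i=1}^Ne^{-\theta NV_N(\ell_i/N)},\qquad Q_\theta(x)=\frac{\Gamma(x+1)\Gamma(x+\theta)}{\Gamma(x)\Gamma(x+1-\theta)}.\tag{1.3}$$
Its equilibrium measure $\mu_{\rm eq}$ minimizes $E_V$ among probability measures with density at most $1/\theta$. By [DZ, Theorem 1.1], it exists and is unique if $V$ is continuous and $V(x)-\log(1+x^2)$ is bounded below.

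When $\mu_{\rm eq}$ has compact support, results are available on global fluctuations [BGG, BoGG], on Tracy–Widom limits at the edge [GH], and on large deviations of the rightmost particle [DD]. We know of no earlier limit theorem for the extreme particles of (1.3) when the support is unbounded.

We first characterize the limit. A *configuration* is a locally finite multiset $Y\subset\mathbb R$, and configurations carry the vague topology. Put
$$\mathsf n(x)=\begin{cases}\#\,Y\cap(0,x],&x\ge0,\\-\#\,Y\cap(x,0],&x<0,\end{cases}\qquad h(x)=\mathsf n(x)-x.$$
Call $Y$ *regular* if $h(x)=o(|x|)$ as $|x|\to\infty$ and $\sum_{1\le|y|\le R}1/y$ converges as $R\to\infty$. Sums and products over $Y$ always mean limits over $|y|\le R$. Fix $a>-1/2$ and $b\in\mathbb R$, and set
$$\omega(y)=|y|^{2a}e^{-\pi b\operatorname{sgn}y}.$$
A *Gibbs measure* is a probability measure on regular configurations that satisfies the following DLR equations. For every $L>0$, given $Y\setminus[-L,L]$ and the number $n$ of points in $[-L,L]$, these $n$ points have density proportional to
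$$\prod_{i<j}|y_i-y_j|^{2\theta}\prod_{i=1}^n\Big(\omega(y_i)\prod_{u\in Y,\ |u|>L}|1-y_i/u|^{2\theta}\Big).\tag{1.4}$$

**Theorem 1.1.** *For all $\theta>0$, $a>-1/2$ and $b\in\mathbb R$, there is exactly one Gibbs measure. It is the law of $(2\pi)^{-1}\mathrm{HP}_{2\theta,a+\mathrm ib}$.*

**Remark 1.2.** The DLR equations for $\mathrm{Sine}_\beta$ were proved in [DHLM]. That process is the unique stationary minimizer of the free energy by [EHL]. For $\beta=2$ and $\delta=0$, Kuijlaars and Miña-Díaz [KM] showed that (1.4) converges to the sine process for every regular exterior configuration. Theorem 1.1 allows every $\beta$ and a singularity, and it assumes neither stationarity nor finite energy.

We use the following assumptions on the potentials.

**Assumption 1.** The function $V$ is continuous on $\mathbb R$, and for some $v_0,v\in\mathbb R$ and $\alpha\in(0,1]$,
$$V(x)=2\log|x|+v_0+2v/x+O(|x|^{-1-\alpha})\qquad\text{as }|x|\to\infty.$$

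**Assumption 2.** We have $\theta NV_N=\theta NV+W_N$, where the $W_N$ are continuous and uniformly bounded on compact sets. For some $a>-1/2$ and $b\in\mathbb R$, uniformly in $N$,
$$W_N(x)=2(a+1-\theta)\log|x|+\pi b\operatorname{sgn}x+o(1)\qquad\text{as }|x|\to\infty.$$

**Assumption 3.** Either $\theta$ is rational, or there is a constant $C$ such that $V_N(x)-Cx^2$ is concave for every $N$.

The condition $a>-1/2$ is the summability condition [DZ, (1.9)]. The choice $V_N=V$ corresponds to $a=\theta-1$ and $b=0$, and so it requires $\theta>1/2$.

**Theorem 1.3.** *Let $\theta>0$ and suppose that Assumptions 1 and 2 hold.*

1. *There is $c\in[0,\infty)$ such that $x\,\mu_{\rm eq}((x,\infty))\to c$ and $x\,\mu_{\rm eq}((-\infty,-x))\to c$ as $x\to\infty$.*
2. *If $c>0$ and Assumption 3 holds, then under $\mathbb P_N$*
$$\{2\pi cN^2/\ell_i:\ \ell_i\ne0\}\Longrightarrow \mathrm{HP}_{2\theta,\,a+\mathrm ib}.\tag{1.5}$$
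3. *Parts 1 and 2 hold for the continuous gas (1.1) without Assumption 3. Here $\ell_i=Nx_i$, and $\mu_{\rm eq}$ is the unconstrained minimizer of $E_V$.*

Write the points of the limit as $\dots<\xi_0<0<\xi_1<\cdots$. Then (1.5) gives
$$N^{-2}(\ell_k,\ \ell_{N+1-k})_{k\ge1}\Longrightarrow 2\pi c\,(1/\xi_k,\ 1/\xi_{1-k})_{k\ge1}$$
in finite-dimensional distributions. The equilibrium measure may have any number of bands, voids, saturated regions and critical points.

Part 3 might suggest that Assumption 3 is only technical. The next result shows that it cannot be removed. Let $\mathcal C$ be the space of continuous functions vanishing outside $(-2,2)$, with the supremum norm.

**Theorem 1.4.** *Let $\theta>1/2$ and $V_N=V=\log(1+x^2)+\phi$ with $\phi\in\mathcal C$. There is an open ball $\mathcal B\subset\mathcal C$ around $0$ on which $c>0$, and for which the following hold.*

1. *If $\theta$ is rational, the configuration in (1.5) converges to $\mathrm{HP}_{2\theta,\theta-1}$ for every $\phi\in\mathcal B$.*
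2. *If $\theta$ is irrational, it fails to converge for all $\phi$ in a dense $G_\delta$ subset of $\mathcal B$. For these $\phi$, each of the distinct processes $\mathrm{HP}_{2\theta,\theta-1+\mathrm ib}$, $b\in\mathbb Q$, is a subsequential limit.*

The reason is that for irrational $\theta$ the position of a particle determines its index. A rough potential supported near the origin can therefore detect how many particles lie on each side of it.

For the discrete Cauchy ensemble $\phi=0$, [DZ, Remark 4.3] asks for the equilibrium measure when $\theta>\pi$. We find it in Theorem 4.1 and show that there is a third-order phase transition at $\theta=\pi$.

The proof of Theorem 1.3 starts by enlarging the ensemble so that a particle can pass through infinity while the others stay fixed. In the coordinate $y=N^2/\ell$, the enlarged ensemble almost minimizes its energy on every scale. This makes the square of its Stieltjes transform almost constant on the imaginary axis, and it follows that all limit points are Gibbs measures. We then show that every Gibbs measure satisfies $h(x)=-\frac b{\pi\theta}\log|x|+o(\log|x|)$ in probability. Finally, the map $y\mapsto y+\varepsilon\log|y-\mathrm i|$ nearly preserves (1.4), while it moves most distant points of one sample to the right of those of another. Monotonicity then gives uniqueness.

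Several tools come from earlier work. Energy estimates on successive scales were used for planar Coulomb gases in [L, BBNY]. The change of variables method goes back to Johansson [J], and optimal local laws were derived from loop equations in [BMP]. Pairing two opposite translations is a device of Fröhlich and Pfister [FP]. The monotonicity is the Holley–Preston inequality [P]. We do not treat the case $c=0$ or ensembles on a half-line.

### 1.3. Outline

Section 2 introduces the enlarged ensemble, its conditional laws near infinity, and two facts about Stieltjes transforms. Section 3.1 deduces Theorems 1.1 and 1.3 from three propositions, which are proved in Sections 3.2–3.4. Section 4 treats the discrete Cauchy ensemble and proves Theorem 1.4.

## 2. Preliminary results

Assumptions 1 and 2 are in force in Sections 2.1 and 2.2. We write $\mathbb H$ for the upper half-plane. The letter $C$ denotes constants that do not depend on $N$ and may change between lines. We use the estimate [DZ, Lemma 2.1]
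$$|\log Q_\theta(x)-2\theta\log x|\le(1+\theta)^3/x,\qquad x\ge\theta.\tag{2.1}$$

### 2.1. An enlarged ensemble

Let $G$ be the closure of $\mathbb Z+\theta\mathbb Z$. Thus $G=q^{-1}\mathbb Z$ if $\theta$ has denominator $q$, and $G=\mathbb R$ if $\theta$ is irrational. Consider all $\ell\in G^N$ whose gaps $\ell_i-\ell_{i+1}$ lie in $\theta+\mathbb Z_{\ge0}$. Equip this set with counting measure on the gaps times Haar measure on the position of one particle. Since the gaps lie in $G$, it does not matter which particle is used.

Let $\widetilde{\mathbb P}_N$ be the probability measure on this set with density proportional to $\mathcal W_N$. It is a mixture of the ensembles on the translates $\mathbb W_N+s$, $s\in G\cap[0,1)$, with weights
$$Z_N(s)=\sum_{\ell\in\mathbb W_N+s}\mathcal W_N(\ell).$$
For the continuous gas, $\widetilde{\mathbb P}_N$ denotes the law of $\ell=Nx$.

**Lemma 2.1.** *Under $\mathbb P_N$ and under $\widetilde{\mathbb P}_N$, the measure $\mu_N=N^{-1}\sum_i\delta_{\ell_i/N}$ converges in probability to $\mu_{\rm eq}$.*

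*Proof.* We follow [DZ, H]. It suffices to treat $\mathbb W_N+s_N$ for an arbitrary sequence $s_N\in[0,1)$. With $x_i=\ell_i/N$, (2.1) gives
$$N^{-\theta N(N-1)}\mathcal W_N(\ell)=\exp\Big(-\theta\sum_{i\ne j}k_V(x_i,x_j)+O(N\log N)\Big)\prod_i(1+x_i^2)^{-1-a}.$$
The sum of the last product over all $\ell$ is at most $(CN)^N$. Since $k_V$ is bounded below, this also shows that $\sup_sZ_N(s)<\infty$.

Lemmas 3.2 and 3.3 of [DZ], with the construction in Section 3.1 there, give configurations with bounded $x_i$ for which $N^{-2}\sum_{i\ne j}k_V(x_i,x_j)$ tends to a value arbitrarily close to $E_V(\mu_{\rm eq})$. A shift by $s_N$ does not change that value. Hence, for every $\varepsilon>0$, with probability tending to one,
$$N^{-2}\sum_{i\ne j}k_V(x_i,x_j)\le E_V(\mu_{\rm eq})+\varepsilon.$$

On the circle $\mathbb R\cup\{\infty\}$, the kernel $k_V$ is lower semicontinuous, bounded below, and infinite on the diagonal. Take any sequence of configurations satisfying the last inequality with $\varepsilon\to0$. Every limit point of their empirical measures has energy at most $E_V(\mu_{\rm eq})$, and so has no atom at $\infty$. Its density is at most $1/\theta$, so it equals $\mu_{\rm eq}$.

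For the continuous gas, sums become integrals and the density constraint disappears. The lower bound on the partition function is then that of [H], which uses only bounded configurations. ∎

### 2.2. Inversion

Put $Y_N=\{N^2/\ell_i:\ell_i\ne0\}$ and
$$S_N(z)=\sum_{y\in Y_N}\frac1{z-y}-v,\qquad m(z)=\int\frac{x\,\mu_{\rm eq}(dx)}{zx-1}-v,\qquad z\in\mathbb H.$$
By Lemma 2.1, $S_N(Nz)\to m(z)$ in probability for each $z$. We regard $S_N$ as a random holomorphic function, with the topology of locally uniform convergence.

Let $1\le L\le N/2$. Call a particle *inner* if $|\ell_i|\ge N^2/L$, that is, if its image lies in $[-L,L]$. Call it *outer* otherwise. Let $y_1<\dots<y_n$ be the images of the inner particles, and put $n'=\#\,Y_N\cap[-2L,2L]$. Define
$$U(y)=vy-\sum_{u\in Y_N,\ |u|>L}\log(1-y/u),\qquad H_L(\mathbf y)=-2\theta\sum_{j<k}\log(y_k-y_j)+2\theta\sum_kU(y_k).$$
The function $U$ is convex on $[-L,L]$, and $H_L$ is convex on increasing tuples.

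**Lemma 2.2.** *Condition $\widetilde{\mathbb P}_N$ on the set of outer particles, assumed nonempty. The law of $\mathbf y$ is then proportional to*
$$\mathbf 1_{\mathcal A}(\mathbf y)\,e^{-H_L(\mathbf y)+\mathcal E(\mathbf y)}\prod_{k=1}^nm_k(dy_k),\tag{2.2}$$
*where, for a constant $C_1=C_1(\theta)$ and uniformly in the conditioning, the following hold.*

*(a) We have $m_k([-t,t])\le Ct^{2a+1}$ for $t\le L$. For every interval $J\subset[-L,L]$ with $|J|\ge C_1L^2/N^2$,*
$$m_k(J)\ge C^{-1}|J|\min(|J|^{2a},L^{2a}).$$
*For fixed $L$, $m_k\to\omega(y)\,dy$ weakly on $[-L,L]$.*

*(b) The set $\mathcal A$ contains every increasing tuple whose points are at distance at least $C_1L^2/N^2$ from each other and from $\pm L$.*

*(c) We have $|\mathcal E|\le Cn\big(L(L/N)^\alpha+\log(2+n')\big)$. For fixed $L$ and $n$, $\mathcal E\to0$ uniformly on tuples whose points keep a fixed distance from each other and from $\pm L$.*

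*For $\mathbb P_N$ the same holds if we also condition on the number $n_+$ of positive $y_k$ and restrict (2.2) accordingly.*

*Proof.* Let $\ell^-$ and $\ell^+$ be the smallest and largest outer particles. Parametrize the enlarged space by $\ell^+$ and the gaps. The reference measure for the inner particles is then counting measure, and every value of $n_+$ is allowed.

If $y_k<0$, the corresponding particle lies in $\ell^--k\theta+\mathbb Z$. If $y_k>0$, it lies in $\ell^++(n+1-k)\theta+\mathbb Z$. So the set of possible values of $y_k$ does not depend on $n_+$. Let $m_k$ give mass $\omega(y)y^2/N^2$ to each such value $y$. Consecutive values are $(1+O(|y|/N^2))\,y^2/N^2$ apart, and comparing sums with integrals gives (a).

The remaining constraint, which defines $\mathcal A$, is that the particles are ordered with gaps at least $\theta$. Since $|N^2/y-N^2/y'|\ge N^2|y-y'|/L^2$ on $[-L,L]$, we get (b).

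For an inner particle $\ell=N^2/y$ and any other particle $\ell'=N^2/y'$,
$$|\ell-\ell'|=\frac{N^2|y-y'|}{|yy'|}=\frac{N^2}{|y|}\,|1-y/y'|.$$
By Assumptions 1 and 2, $e^{-\theta NV_N(N/y)}$ is proportional to
$$|y|^{2\theta(N-1)+2}\,\omega(y)\exp\big(-2\theta vy+O(L(L/N)^\alpha)+e_N(y)\big),$$
where $e_N$ is bounded and tends to $0$ uniformly for fixed $L$. Multiplying these factors gives (2.2). The function $\mathcal E$ collects the error terms above and those from (2.1).

For one inner particle, the errors from (2.1) are at most $C\sum_{\ell'}|\ell-\ell'|^{-1}$. The particles with images in $[-2L,2L]$ contribute at most $C\log(2+n')$, because gaps are at least $\theta$. Each of the others contributes at most $CL/N^2$. For fixed $L$ and separated tuples, every term is $O(N^{-2})$. This proves (c).

The proof for $\mathbb P_N$ is identical. For the continuous gas, $m_k=\omega\,dy$ and there is no constraint on the gaps. ∎

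**Lemma 2.3.** *Suppose that $\theta$ is irrational and Assumption 3 holds. There is a constant $C$ such that, for every bounded uniformly continuous $F\ge0$,*
$$\mathbb E_NF(S_N)\le C\,\widetilde{\mathbb E}_NF(S_N)+o(1).$$

*Proof.* Translate all particles by $\pm t$, with $|t|\le1$. The interaction does not change, so semiconcavity gives
$$\mathcal W_N(\ell)^2\le C\,\mathcal W_N(\ell+t)\,\mathcal W_N(\ell-t).\tag{2.3}$$
By Cauchy–Schwarz, $Z_N(s)^2\le CZ_N(2s)Z_N(0)$ for $s\in[0,1)$. As $Z_N$ is bounded and $1$-periodic, it follows that $\sup Z_N\le CZ_N(0)$.

Inequality (2.3) also gives $\mathcal W_N(\ell)\le C\int_{-1}^1\mathcal W_N(\ell+t)\,dt$. The translation changes $S_N$ by $O(1/N)$ locally uniformly, because
$$\Big|\partial_\ell\frac{\ell}{z\ell-N^2}\Big|\le\frac{|z|^2}{N^2(\operatorname{Im}z)^2}.$$
Multiply the bound on $\mathcal W_N(\ell)$ by $F(S_N)$, sum over $\mathbb W_N$, and divide by $Z_N(0)$. ∎

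### 2.3. Stieltjes transforms of regular configurations

Put $r_z(y)=1/(z-y)$. For regular $Y$, let $S(z)=\sum_{y\in Y}r_z(y)$. We will often use the identity
$$\sum_{y\in Y}|r_z(y)|^2=\frac{|\operatorname{Im}S(z)|}{\operatorname{Im}z}.$$
The condition $h(x)=o(|x|)$ is equivalent to the weak convergence
$$\nu_R:=\sum_{y\in Y}\frac R{R^2+y^2}\,\delta_{y/R}\longrightarrow\frac{du}{1+u^2}\qquad(R\to\infty).\tag{2.4}$$

**Lemma 2.4.** *Let $f(z)=A-Bz+\sum_{y\in Y}\big(r_z(y)+\frac y{1+y^2}\big)$, where $A\in\mathbb R$, $B\ge0$ and $\sum_y(1+y^2)^{-1}<\infty$. Then $f(\mathrm iR)\to-\mathrm i\pi$ as $R\to\infty$ if and only if $Y$ is regular and $f=S$.*

*Proof.* Suppose that $f(\mathrm iR)\to-\mathrm i\pi$. Then $B=0$, and $f(Rz)\to-\mathrm i\pi$ locally uniformly by Vitali's theorem. The representing measures therefore converge vaguely. Also $\nu_R(\mathbb R)=-\operatorname{Im}f(\mathrm iR)\to\pi$, so (2.4) holds.

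In both directions we may thus assume $B=0$ and (2.4). Then $\operatorname{Im}f(\mathrm iR)\to-\pi$, and
$$\operatorname{Re}f(\mathrm iR)-A-\sum_{|y|\le R}\frac y{1+y^2}=\int\Big(\frac{u(1+u^2)}{R^{-2}+u^2}\mathbf 1_{|u|>1}-u\Big)\nu_R(du).$$
The integrand converges uniformly to a bounded, odd, piecewise continuous function, so the right side tends to $0$. Hence $\operatorname{Re}f(\mathrm iR)\to0$ exactly when $\sum_{|y|\le R}y/(1+y^2)\to-A$. This is the claim. ∎

For a $C^1$ function $\psi$, put
$$D\psi(x,y)=\frac{\psi(x)-\psi(y)}{x-y},\qquad D\psi(y,y)=\psi'(y),\qquad\mathcal D(\psi)=\sum_{x,y\in Y}D\psi(x,y).$$
Since $Dr_z(x,y)=r_z(x)r_z(y)$, we have $\mathcal D(r_z)=S(z)^2$. Fix a smooth function $\chi$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac12,\frac12]$. Write $\chi_R(y)=\chi(y/R)$.

**Lemma 2.5.** *If $Y$ is regular, then as $R\to\infty$, locally uniformly in $z\in\mathbb H$,*
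$$\mathcal D(\chi_Rr_z)\to S(z)^2+\pi^2,\qquad\sum_{x,y\in Y}\big|D\big((1-\chi_R)r_z\big)(x,y)\big|^2\to0.$$

*Proof.* Write $\chi_Rr_z=r_z-r_{\mathrm iR}+\rho_R$. With $u=y/R$,
$$\rho_R(y)=\frac{G_R(u)}{R(1+u^2)},\qquad G_R(u)=(1+u^2)\Big(\frac1{\mathrm i-u}-\frac{1-\chi(u)}{z/R-u}\Big).$$
The functions $G_R$ converge in $C^1$ of the circle $\mathbb R\cup\{\infty\}$ to a function $G_\infty$. The identity $\frac1{u-w}+\frac w{1+w^2}=\frac{1+uw}{(u-w)(1+w^2)}$ gives
$$\mathcal D(\rho_R)=\iint\frac{1+uw}{u-w}\big(G_R(u)-G_R(w)\big)\nu_R(du)\nu_R(dw)+2\operatorname{Re}S(\mathrm iR)\int G_R\,d\nu_R.$$
The second term tends to $0$ by Lemma 2.4. The kernel in the first is bounded and continuous. By (2.4), that term tends to
$$\iint_{(-\pi/2,\pi/2)^2}\cot(s-t)\big(G_\infty(\tan s)-G_\infty(\tan t)\big)\,ds\,dt.$$
This integral vanishes, because $\cot$ has principal value zero over a period. Since $\mathcal D(r_{\mathrm iR})\to-\pi^2$, the first limit follows.

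For the second limit, write $(1-\chi_R)r_z=R^{-1}g_R(y/R)$, with $g_R$ bounded in $C^1$ of the circle. The sum is then at most $CR^{-2}\nu_R(\mathbb R)^2$. ∎

## 3. Convergence of the extreme particles

This section proves Theorems 1.1 and 1.3. We state three propositions, deduce the theorems from them, and then prove the propositions in turn.

### 3.1. Proofs of Theorems 1.1 and 1.3

Fix $\epsilon_0\le\min\big(\frac12,\frac1{4C_1}\big)$ so small that $\mu_{\rm eq}((-1/\epsilon_0,1/\epsilon_0))>0$.

**Proposition 3.1.** *Suppose that Assumptions 1 and 2 hold, and let $K\ge2$. With $\widetilde{\mathbb P}_N$-probability at least $1-2e^{-K}-o(1)$, the following holds for all $K\le\eta\le\eta'\le\epsilon_0N$: we have $|S_N(\mathrm i\eta)|\le C$ and*
$$\big|S_N(\mathrm i\eta)^2-S_N(\mathrm i\eta')^2\big|+\big|\operatorname{Im}\big(S_N(\mathrm i\eta)^2\big)\big|\le C\big(\eta^{-1/4}+(\eta'/N)^{\alpha/2}\big).\tag{3.1}$$
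*The constant $C$ does not depend on $K$. It depends on $V$ only through $\epsilon_0$ and the restriction of $V$ to $|x|\ge2$.*

A *pinned Gibbs measure* is defined like a Gibbs measure, except that we also condition on the number of points in $(0,L]$ and restrict (1.4) accordingly. Every Gibbs measure is a pinned Gibbs measure.

Put $\kappa=b/(\pi\theta)$. Call a law on regular configurations *rigid* if it has the following two properties.

- **(R1)** Almost surely, $h(x)=O(\log^2|x|)$ as $|x|\to\infty$.
- **(R2)** There is an almost surely finite random variable $\Lambda=\Lambda(Y)$ such that, for all $p,M\ge1$ and $|x|\ge2$,
$$\big\|(h(x)+\kappa\log|x|)\mathbf 1_{\Lambda\le M}\big\|_p\le C_{p,M}(\log|x|)^{2/3}.$$

**Proposition 3.2.** *Every Gibbs measure is rigid.*

**Proposition 3.3.** *There is at most one rigid pinned Gibbs measure.*

*Proof of Theorems 1.1 and 1.3.* The proof has four steps.

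**Step 1.** We prove part 1 of Theorem 1.3, for both the discrete and the continuous gas. Take $\eta=tN$ and $\eta'=t'N$ in (3.1), and let $N\to\infty$. We find that $m(\mathrm it)^2$ has a real limit $\mathfrak m$ as $t\downarrow0$, and that
$$|m(\mathrm it)^2-\mathfrak m|\le Ct^{\alpha/2},\qquad t\le\epsilon_0.\tag{3.2}$$
If $\mathfrak m\ge0$, then $\operatorname{Im}m(\mathrm it)\to0$. Since $x\,\mu_{\rm eq}(\mathbb R\setminus(-x,x))\le2|\operatorname{Im}m(\mathrm i/x)|$, the claim holds with $c=0$.

Otherwise write $\mathfrak m=-\pi^2c^2$ with $c>0$. By Vitali's theorem, $m(tz)\to-\mathrm i\pi c$ locally uniformly in $z$. Hence the representing measures $A\mapsto t^{-1}\mu_{\rm eq}(\{x:1/x\in tA\})$ converge vaguely to $c$ times Lebesgue measure. Taking $A=(0,1)$ and $A=(-1,0)$ proves the claim.

**Step 2.** Assume $c>0$. We show that under $\widetilde{\mathbb P}_N$ the configurations $cY_N$ are tight, and that every limit law is a Gibbs measure.

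Holomorphic maps from $\mathbb H$ to the closed lower half-plane with a given bound at one point form a compact family. So $S_N$ is tight by Proposition 3.1. Convergence of such maps implies vague convergence of their representing measures. Along a subsequence, we may therefore assume by Skorokhod's theorem that $(S_N,Y_N)\to(f,Y)$ almost surely, with $f$ of the form in Lemma 2.4.

In (3.1) take $\eta'=tN$, let $N\to\infty$, and then let $t\downarrow0$. With probability at least $1-2e^{-K}$,
$$|f(\mathrm i\eta)^2+\pi^2c^2|\le C\eta^{-1/4}\qquad\text{for all }\eta\ge K.$$
Hence $f(\mathrm i\eta)\to-\mathrm i\pi c$ almost surely. Lemma 2.4, applied to $c^{-1}f(z/c)$, shows that $cY$ is regular and $f=\sum_{y\in Y}r_z(y)$.

Fix $L\ge1$ such that $\pm L\notin Y$ almost surely. The functions $-U'(z)=S_N(z)-\sum_kr_z(y_k)$ are holomorphic and uniformly bounded near $[-L,L]$, and they converge on $\mathbb H$. Since $U(0)=0$, it follows that
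$$U(y)\to-\sum_{u\in Y,\ |u|>L}\log(1-y/u)\qquad\text{uniformly on }[-L,L].$$
By Lemma 2.2, the conditional laws (2.2) converge weakly to (1.4). Thus the law of $Y$ satisfies the DLR equation for all but countably many $L\ge1$, and by consistency for all $L>0$. These equations are invariant under dilations, so the law of $cY$ is a Gibbs measure.

**Step 3.** By Propositions 3.2 and 3.3 there is at most one Gibbs measure. The continuous gas (1.2) satisfies Assumptions 1 and 2, with
$$V=\log(1+x^2),\qquad W_N=(a+1-\theta)\log(1+x^2)+2b\arctan x.$$
Its equilibrium measure is the Cauchy law [H], so $c=1/\pi$. Step 2 shows that the law of $(2\pi)^{-1}\mathrm{HP}_{2\theta,a+\mathrm ib}$ is a Gibbs measure. This proves Theorem 1.1. It also proves (1.5) under $\widetilde{\mathbb P}_N$ whenever $c>0$, and in particular part 3 of Theorem 1.3.

**Step 4.** We return to $\mathbb P_N$. We claim that $S_N$ is tight under $\mathbb P_N$, and that every limit law is at most a constant times the limit law under $\widetilde{\mathbb P}_N$. For irrational $\theta$ this follows from Lemma 2.3.

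Let $\theta$ have denominator $q$. Then $\mathbb P_N=\widetilde{\mathbb P}_N(\,\cdot\mid s=0)$, so it suffices to show that $\liminf\widetilde{\mathbb P}_N(s=0)>0$. Choose $L$ as in Step 2, such that $\#\,Y\cap[-L,L]\ge q$ with positive probability. The largest outer particle lies in
$$\mathbb Z+(N-n_+-1)\theta+s.$$
Hence, when $n\ge q$, some value of $n_+$ gives $s=0$. Under (1.4), every value of $n_+$ has positive probability. The convergence of the conditional laws and Fatou's lemma prove the claim.

By the claim, every limit law of $cY_N$ under $\mathbb P_N$ is carried by regular configurations and is rigid. Moreover, the limit of $S_N$ is again $\sum_yr_z(y)$. The argument of Step 2, with the last sentence of Lemma 2.2, shows that this law is a pinned Gibbs measure. By Proposition 3.3 it is the Gibbs measure. ∎

### 3.2. Proof of Proposition 3.1

For $2\le L\le\epsilon_0N$, put
$$M_L=1+|S_N(\mathrm iL)|,\qquad\varepsilon_L=L^{-1/2}+(L/N)^\alpha.$$
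By Lemma 2.1, with probability $1-o(1)$ there is a particle that is outer for all these $L$.

**Step 1.** We show that, given a nonempty set of outer particles, with probability at least $1-e^{-L}$,
$$H_L(\mathbf y)\le\min H_L+C\varepsilon_LM_L^2L^2.\tag{3.3}$$
The minimum is over all increasing real tuples in $[-L,L]^n$. We may assume $n\ge1$. The quantity
$$M=1+n/L+|U'(0)|+L\sum_{|u|>L}u^{-2}$$
depends only on the outer particles, and $n'\le CML$. Also $M\le CM_L$, because
$$|\operatorname{Im}S_N(\mathrm iL)|\ge\frac n{2L}+\frac L2\sum_{|u|>L}u^{-2},\qquad|S_N(\mathrm iL)+U'(0)|\le\frac nL+L\sum_{|u|>L}u^{-2}.$$

Let $I_k=-L/2+(L/n)[k-1,k-\frac12]$ for $1\le k\le n$. The sum $\sum_{j<k}\log\frac{2L}{y_k-y_j}$ is always nonnegative, and it is at most $Cn^2$ on $\prod I_k$. By convexity, $U\ge-ML$ on $[-L,L]$. By Taylor's formula, $U\le CML$ on $[-L/2,L/2]$. Therefore $H_L\le\min H_L+CM^2L^2$ on $\prod I_k$.

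Let $\mathbf y^*$ be a minimizer. Put $\tau=2C_1L/N+1/L\le1$ and $J_k=(1-\tau)y_k^*+\tau I_k$. By convexity,
$$H_L\le\min H_L+C\tau M^2L^2\qquad\text{on }\textstyle\prod J_k.$$
The lengths of the $J_k$, their mutual distances and their distances from $\pm L$ are all at least
$$\frac{\tau L}{2n}\ge\max\Big(\frac{C_1L^2}{N^2},\frac1{2n}\Big).$$
By Lemma 2.2, $\prod J_k\subset\mathcal A$ and $m_k([-L,L])/m_k(J_k)\le(CnL)^C$. We bound the normalizing constant of (2.2) from below by the contribution of $\prod J_k$. For every $t>0$, the conditional probability that $H_L>\min H_L+t$ is then at most
$$\exp\big(-t+C\tau M^2L^2+2\sup|\mathcal E|+Cn\log(CnL)\big).$$
Together with Lemma 2.2(c), this proves (3.3).

**Step 2.** We turn (3.3) into an approximate Euler–Lagrange equation. Define
$$\mathcal D_N(\psi)=\sum_{x,y\in Y_N}D\psi(x,y)-2v\sum_{y\in Y_N}\psi(y),\qquad\text{so that}\qquad\mathcal D_N(r_z)=S_N(z)^2-v^2.$$
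Let $\psi$ be a real $C^1$ function supported in $[-L/2,L/2]$, with $\|\psi'\|_\infty\le1$. Then
$$|D\psi(x,y)|^2\le\frac{CL^4}{(L^2+x^2)(L^2+y^2)},$$
and hence $\sum_{x,y}|D\psi|^2\le CM_L^2L^2$. For $|t|\le1/2$, move each $y_k$ to $y_k+t\psi(y_k)$. Using $\log(1+w)\ge w-w^2$ for $|w|\le1/2$, we get
$$H_L(\mathbf y)-\min H_L\ge\theta t\,\mathcal D_N(\psi)-\theta|t|n-Ct^2M_L^2L^2.$$
Take $t=\pm\sqrt{\varepsilon_L}/4$. By linearity, on the event (3.3), every complex $C^1$ function supported in $[-L/2,L/2]$ satisfies
$$|\mathcal D_N(\psi)|\le C\sqrt{\varepsilon_L}\,M_L^2L^2\|\psi'\|_\infty.\tag{3.4}$$

**Step 3.** We combine the scales $L_k=2^{-k}\epsilon_0N$. With probability at least $1-2e^{-K}-o(1)$, the bound (3.4) holds for every $L_k\ge K$. We work on this event.

For $K\le\eta\le L_0$, let $\psi$ be either $\eta r_{\mathrm i\eta}^2$ or $\operatorname{Im}r_{\mathrm i\eta}$. Then $\mathcal D_N(\psi)$ equals $-\eta(S_N^2)'(\mathrm i\eta)$ or $\operatorname{Im}(S_N(\mathrm i\eta)^2)$, respectively. Let $L_j$ be the smallest scale that is at least $\eta$, and decompose
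$$\psi=\psi\chi_{L_j}+\sum_{k<j}\psi(\chi_{L_k}-\chi_{L_{k+1}})+\psi(1-\chi_{L_0}).$$
The piece at scale $L_k$ is supported in $[-L_k/2,L_k/2]$, and its derivative is at most $C\eta L_k^{-3}$. The last piece is at most $C\eta N^{-2}$, and its derivative is at most $C\eta N^{-3}$. It therefore contributes at most $C\eta/N$ to $\mathcal D_N(\psi)$.

Put $B(\eta)=1+\sup_{\eta\le t\le L_0}|S_N(\mathrm it)|^2$. Summing (3.4) over the pieces gives
$$\eta\,|(S_N^2)'(\mathrm i\eta)|+\big|\operatorname{Im}(S_N(\mathrm i\eta)^2)\big|\le CB(\eta)\big(\eta^{-1/4}+(\eta/N)^{\alpha/2}\big).\tag{3.5}$$
We have $|S_N(\mathrm iL_0)|\le1/\epsilon_0+|v|$. The integral of the last factor in (3.5) against $d\eta/\eta$ over $[1,N]$ is bounded. Grönwall's inequality therefore gives $B(K)\le C$. Integrating (3.5) now proves (3.1). ∎

### 3.3. Proof of Proposition 3.2

Let $Y$ be distributed according to a Gibbs measure. Almost surely, $Y$ is simple and avoids any given point.

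**Step 1.** We derive a change of variables inequality. Let $\psi$ be real, $C^1$ and compactly supported, with $\|\psi'\|_\infty\le1/2$. Substituting $y\mapsto y+\psi(y)$ in (1.4) gives $\mathbb Ee^{\mathcal J(\psi)}=1$, where
$$\mathcal J(\psi)=\theta\sum_{x,y}\log(1+D\psi(x,y))+(1-\theta)\sum_y\log(1+\psi'(y))+\sum_y\log\frac{\omega(y+\psi(y))}{\omega(y)}.$$

Now let $\psi=\operatorname{Re}\int r_z\,\varrho(dz)$, where $\varrho$ is a complex measure with compact support in $\mathbb H$, and assume $\|\psi'\|_\infty\le1/4$. By Lemma 2.5, $\mathcal J(\chi_R\psi)$ converges almost surely to
$$\begin{aligned}\mathcal J_\psi={}&\theta\operatorname{Re}\int(S(z)^2+\pi^2)\,\varrho(dz)+\theta\sum_{x,y}\big[\log(1+D\psi)-D\psi\big]\\&+(1-\theta)\sum_y\log(1+\psi'(y))+\sum_y\log\frac{\omega(y+\psi(y))}{\omega(y)}.\end{aligned}\tag{3.6}$$
The single sums converge because their terms are $O(y^{-2})$, uniformly in $R$. By Fatou's lemma,
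$$\mathbb Ee^{\mathcal J_\psi}\le1.\tag{3.7}$$

**Step 2.** We prove a local law and (R1). For $\eta=\operatorname{Im}z\ge1$, put
$$\psi_z=\eta\,r_z-\frac{\mathrm i\eta}z\,r_{\mathrm i}.$$
Then $\psi_z(0)=0$ and $\|\psi_z'\|_\infty\le2$. Take $\psi=\frac18\operatorname{Re}(\zeta\psi_z)$ with $\zeta\in\{\pm1,\pm\mathrm i\}$. The last sum in (3.6) becomes $2a\sum_y\log(1+D\psi(y,0))$. Directly from the definitions,
$$\sum_{x,y}|D\psi_z|^2\le2|S(z)|^2+2|S(\mathrm i)|^2,\qquad\sum_y|\psi_z'(y)|\le|S(z)|+|S(\mathrm i)|,$$
$$\sum_yD\psi_z(y,0)=\frac\eta z\big(S(z)-S(\mathrm i)\big),\qquad\sum_y|D\psi_z(y,0)|^2\le2|S(z)|+2|S(\mathrm i)|.$$
Apply (3.7) for the four values of $\zeta$. With probability at least $1-4e^{-t}$,
$$\eta\,|S(z)^2+\pi^2|\le C\big(1+|S(z)|^2+|S(\mathrm i)|^2+t\big).$$
If $\eta$ is at least a suitable constant $\eta_0$, the term $|S(z)|^2$ can be absorbed on the left. Moreover $|S(z)-\mathrm i\pi|\ge\pi$, since $\operatorname{Im}S<0$. For $1\le\eta\le\eta_0$ we have $|S(x+\mathrm i\eta)|\le C|S(x+\mathrm i\eta_0)|$. Set
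$$\mathsf s(z)=S(z)+\mathrm i\pi,\qquad\sigma(u)=\tfrac12\sum_y\log\big(1+(y-u)^{-2}\big),\qquad\Lambda=1+|S(\mathrm i)|^2+\sigma(0).$$
We have shown that
$$\mathbb P\big(\eta\,|\mathsf s(z)|>C(\Lambda+t)\big)\le4e^{-t},\qquad\eta\ge1,\ t\ge0.\tag{3.8}$$

For $|x|\ge2$, let $\Gamma_x$ be the polygonal path through $\mathrm i$, $\mathrm i|x|$, $x+\mathrm i|x|$ and $x+\mathrm i$. Put $X(x)=\int_{\Gamma_x}\mathsf s(z)\,dz$. Deforming the path to a horizontal segment gives
$$-\operatorname{Im}X(x)=\sum_y\big[\arctan(x-y)-\arctan(-y)\big]-\pi x.$$
Since $\arctan w=\frac\pi2\operatorname{sgn}w-\frac w{1+w^2}+O\big(\frac1{1+w^2}\big)$, we obtain
$$|\pi h(x)+\operatorname{Im}X(x)|\le C\big(|S(\mathrm i)|+|S(x+\mathrm i)|\big).\tag{3.9}$$
We have $\int_{\Gamma_x}|dz|/\eta\le C\log|x|$. Thus (3.8), (3.9) and Jensen's inequality give
$$|X(x)|+|h(x)|\le C(\Lambda+E_x)\log|x|,\qquad\text{where }E_x\ge0,\quad\sup_x\mathbb Ee^{E_x/2}<\infty.\tag{3.10}$$
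Apply the Borel–Cantelli lemma at the integers and use the monotonicity of $\mathsf n$. This proves (R1).

**Step 3.** We prove (R2), using a change of variables that carries points across the origin. Fix $p$ and $M$. In this step, $\mathcal O(A)$ denotes a random variable $\xi$ with $\|\xi\mathbf 1_{\Lambda\le M}\|_p\le C_{p,M}A$. By (3.8), $|\mathsf s(z)|^k=\mathcal O(\eta^{-k})$ for each $k$. By (3.10), we may assume that $\lambda=\log|x|$ is large.

Minkowski's inequality gives $\|\sigma\|_{L^p[w,w+1]}\le C_p|S(w+\mathrm i)|$ for every real $w$. By Fubini's theorem, every unit interval therefore contains a deterministic point $u$ with $\sigma(u)=\mathcal O(1)$. Choose such a point, of either sign, with $\sqrt\lambda\le|u|\le\sqrt\lambda+1$. Define
$$g(y)=\log\frac{|x+\mathrm i-y|}{|\mathrm i-y|}=\operatorname{Re}\int_{\Gamma_x}r_z(y)\,dz,\qquad t=-\frac u{g(u)},\qquad\psi=tg.$$
Here $\|g'\|_\infty\le1$ and $g(u)=\lambda+O(\log\lambda)$. So $|t|\asymp\lambda^{-1/2}$, and (3.7) applies. Also $u+\psi(u)=0$. We estimate the four terms of (3.6).

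For the first term, $S^2+\pi^2=\mathsf s^2-2\pi\mathrm i\,\mathsf s$ and $\int_{\Gamma_x}|dz|/\eta^2\le C$. The term therefore equals $2\pi\theta t\operatorname{Im}X(x)+\mathcal O(1)$.

For the second, use
$$\sum_yr_z(y)\overline{r_w(y)}=\frac{\overline{S(w)}-S(z)}{z-\bar w}.$$
It gives
$$\sum_{y,y'}|Dg(y,y')|^2\le\int_{\Gamma_x}\int_{\Gamma_x}\frac{(|S(z)|+|S(w)|)^2}{|z-\bar w|^2}\,|dz||dw|=\mathcal O(\lambda).$$
So the second term is $\mathcal O(t^2\lambda)=\mathcal O(1)$.

The third term is also $\mathcal O(1)$. This follows from the diagonal part of the last bound and from $\sum_yg'(y)=\operatorname{Re}\big(S(\mathrm i)-S(x+\mathrm i)\big)$.

For the fourth, note that $y+\psi(y)=(y-u)(1+tDg(y,u))$. The term therefore equals
$$2\pi b\,\mathsf n(u)+2a\big(\operatorname{Re}X(u)-\sigma(u)+\sigma(0)\big)+2a\sum_y\log\big(1+tDg(y,u)\big).$$
By (3.10), $\mathsf n(u)=-t\lambda+\mathcal O(\log\lambda)$ and $X(u)=\mathcal O(\log\lambda)$. Next,
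$$\sum_yDg(y,u)=\pi\arg\frac{x+\mathrm i-u}{\mathrm i-u}+\operatorname{Re}\int_{\Gamma_x}\frac{\mathsf s(z)}{z-u}\,dz=\mathcal O(1).$$
By Minkowski's inequality,
$$\sum_y|Dg(y,u)|^2\le\Big(\int_{\Gamma_x}|S(z)|^{1/2}\eta^{-3/2}|dz|\Big)^2=\mathcal O(1).$$

Altogether,
$$\mathcal J_\psi=2\pi t\big(\theta\operatorname{Im}X(x)-b\lambda\big)+\mathcal O(\log\lambda).$$
By (3.7), the positive part of $\mathcal J_\psi$ is $\mathcal O(1)$. The two signs of $u$ give the two signs of $t$. Hence
$$\theta\operatorname{Im}X(x)=b\lambda+\mathcal O(\sqrt\lambda\log\lambda).$$
Together with (3.9), this proves (R2). ∎

### 3.4. Proof of Proposition 3.3

Let $Y$ and $Y'$ be independent samples from two rigid pinned Gibbs measures. Label the points so that $\dots<y_0<0<y_1<\cdots$, and likewise for $Y'$. By symmetry, it suffices to prove
$$\mathbb EF(Y)\le\mathbb EF(Y')\tag{3.11}$$
for every continuous increasing function $F$ of finitely many coordinates with values in $[0,1]$.

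**Step 1.** We restrict to a box. Fix a large $M$, put $D_j=M\log^2(2+|j|)$, and let
$$B=\prod_{j\in\mathbb Z}[j-D_j,\ j+D_j].$$
By (R1), the probability that $Y,Y'\in B$ tends to one as $M\to\infty$. Until the end of Step 4 we condition on this event, and constants may depend on $M$.

Let $I=\{-K+1,\dots,K\}$. For an exterior sequence $\xi=(\xi_j)_{j\notin I}$, define
$$p_\xi(\mathbf y)=\prod_{\substack{i<j\\ i,j\in I}}(y_j-y_i)^{2\theta}\prod_{i\in I}\Big(\omega(y_i)\prod_{j\notin I}|1-y_i/\xi_j|^{2\theta}\Big)$$
on the set $\xi_{-K}<y_{-K+1}<\dots<y_0<0<y_1<\dots<y_K<\xi_{K+1}$, and put $p_\xi=0$ elsewhere. Let $\gamma_\xi^B$ be the normalized restriction of $p_\xi$ to the box. Letting $L\to\infty$ in the pinned Gibbs property shows that $\gamma_\xi^B$ is the conditional law of $(y_i)_{i\in I}$, given that the other coordinates equal $\xi$.

For $0<\varepsilon\le1/2$, set
$$\psi(y)=\log|y-\mathrm i|,\qquad T(y)=y+\varepsilon\psi(y).$$
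The map $T$ is increasing, fixes $0$, and satisfies $T(y)\ge y$. We apply it to sequences coordinatewise.

**Step 2.** We show that, uniformly in $K$ and in exterior sequences $\xi$ from $B$,
$$\big\|T_*\gamma_\xi^B-\gamma_{T\xi}^{TB}\big\|_{\rm TV}\le C\varepsilon.\tag{3.12}$$
It suffices to bound by $C\varepsilon$ the oscillation of
$$\Psi(\mathbf y)=\log\frac{p_{T\xi}(T\mathbf y)\prod_iT'(y_i)}{p_\xi(\mathbf y)}$$
on the convex set where $\gamma_\xi^B$ has positive density. Write $y_j=\xi_j$ for $j\notin I$, and put $k(x,y)=\partial_x\log(1+\varepsilon D\psi(x,y))$. Then
$$\partial_i\Psi=2\theta\sum_{j\in\mathbb Z}k(y_i,y_j)+(1-\theta)\frac{T''(y_i)}{T'(y_i)}+2a\,k(y_i,0).\tag{3.13}$$
Integrating along the imaginary axis, we have
$$D\psi(x,y)=-\operatorname{Re}\int_{\mathrm i}^{\mathrm i\infty}r_z(x)r_z(y)\,dz,\qquad\partial_xD\psi(x,y)=-\operatorname{Re}\int_{\mathrm i}^{\mathrm i\infty}r_z(x)^2r_z(y)\,dz.$$

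For configurations in $B$, the formula $\mathsf s(z)=-\int h(y)r_z(y)^2dy$ gives $|\mathsf s(\mathrm i\eta)|\le C\eta^{-1}\log^2(2+\eta)$ for $\eta\ge1$. The partial sums defining $S(\mathrm i\eta)$ are also uniformly bounded. With $\langle x\rangle=1+|x|$, it follows that
$$\sum_j\partial_xD\psi(x,y_j)=\frac\pi{1+x^2}-\operatorname{Re}\int_{\mathrm i}^{\mathrm i\infty}\frac{\mathsf s(z)}{(z-x)^2}\,dz=O(\langle x\rangle^{-3/2}).$$
Since $\sum_j|r_{\mathrm i\eta}(y_j)|^2\le C/\eta$, Minkowski's inequality gives
$$\sum_j|D\psi(x,y_j)|^2\le C\langle x\rangle^{-1},\qquad\sum_j|\partial_xD\psi(x,y_j)|^2\le C\langle x\rangle^{-3}.$$
Now $|k-\varepsilon\partial_xD\psi|\le C\varepsilon^2|D\psi||\partial_xD\psi|$. By Cauchy–Schwarz, the first term of (3.13) is $O(\varepsilon\langle y_i\rangle^{-3/2})$. The other two terms obey the same bound, by direct computation and the integral formula for $\partial_xD\psi(x,0)$.

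On $B$ we have $\langle y_i\rangle\asymp\langle i\rangle$. The oscillation of $\Psi$ is thus at most $C\varepsilon\sum_iD_i\langle i\rangle^{-3/2}\le C\varepsilon$. This proves (3.12).

**Step 3.** We order the two boundary conditions at negligible cost. Put $d_j=(y_j-Ty_j')_+$, so that $d_j\le2D_j$. For large $|j|$, we have $d_j=0$ as soon as
$$y_j\le j+(\kappa+\varepsilon/3)\log|j|\qquad\text{and}\qquad y'_j>j+(\kappa-\varepsilon/3)\log|j|.$$
The inequality $y_j\le x$ is equivalent to $\mathsf n(x)\ge j$. So (R2) and Markov's inequality give, for every $M'$,
$$\mathbb P\big(d_j>0,\ \Lambda\le M',\ \Lambda'\le M'\big)\le C_{\varepsilon,M'}(\log|j|)^{-10}.$$
Also $\sum_{i\in I}\sum_{j\notin I}(j-i)^{-2}\le C\log K$. Apply a union bound and Markov's inequality, let $K\to\infty$, and then let $M'\to\infty$. We find that, with probability tending to one as $K\to\infty$,
$$d_j=0\ \text{ for }K\le|j|\le K+\log^3K,\qquad\sum_{i\in I}\sum_{j\notin I}\frac{d_j}{(j-i)^2}\le(\log K)^{-3}.\tag{3.14}$$

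Let $\xi$ and $\xi'$ be the exterior parts of $Y$ and $Y'$. Let $\xi''=\xi\wedge T\xi'$ be the coordinatewise minimum. It is increasing and satisfies the box constraints. On the event (3.14), the densities $p_\xi$ and $p_{\xi''}$ have the same support.

If $j\notin I$, $d_j>0$ and $K$ is large, then both $\xi_j$ and $\xi_j''$ are at distance at least $|j-i|/2$ from $[i-D_i,i+D_i]$, for every $i\in I$. Hence, on the box,
$$|\partial_i\log(p_\xi/p_{\xi''})|\le C\sum_{j\notin I}\frac{d_j}{(j-i)^2}.$$
Since $D_i\le C\log^2K$ for $i\in I$, we conclude that on the event (3.14),
$$\|\gamma_\xi^B-\gamma_{\xi''}^B\|_{\rm TV}\le C/\log K.\tag{3.15}$$

**Step 4.** We apply monotonicity. The Holley–Preston inequality [P] concerns probability densities $f_1,f_2$ on $\mathbb R^I$ that satisfy
$$f_1(\mathbf y\wedge\mathbf y')f_2(\mathbf y\vee\mathbf y')\ge f_1(\mathbf y)f_2(\mathbf y')\qquad\text{for all }\mathbf y,\mathbf y'.$$
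It states that then $\int Ff_1\le\int Ff_2$ for every bounded increasing $F$.

The hypothesis holds, factor by factor, for the densities of $\gamma_{\xi''}^B$ and $\gamma_{T\xi'}^{TB}$. The one-body factors and sign constraints give equality. The box constraints are respected because $T(y)\ge y$. For the pair factors, we use $\xi''\le T\xi'$ and the fact that $(u,w)\mapsto(w-u)_+^{2\theta}$ is log-supermodular. That fact follows from
$$(w-u')(w'-u)-(w-u)(w'-u')=(u'-u)(w-w')\ge0\qquad\text{for }u\le u'<w'\le w.$$

Combine the resulting inequality with (3.12) and (3.15), average over $\xi$ and $\xi'$, and let $K\to\infty$. We obtain
$$\mathbb E[F(Y)\mid Y\in B]\le\mathbb E[F(TY')\mid Y'\in B]+C\varepsilon.$$
Letting $\varepsilon\downarrow0$ and then $M\to\infty$ proves (3.11). ∎

## 4. Applications

We apply Theorem 1.3 first to the discrete Cauchy ensembles of [DZ, Section 4.2], and then to their continuous perturbations.

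### 4.1. Discrete Cauchy ensembles

Let $\theta>1/2$ and $V_N=V=\log(1+x^2)$, and put $F(\theta)=E_V(\mu_{\rm eq})$. For $\theta\le\pi$, it is shown in [DZ] that $\mu_{\rm eq}$ is the Cauchy law. In that range $c=1/\pi$ and $F(\theta)=\log2$.

**Theorem 4.1.** *For $\theta\ge\pi$, put $A=\sqrt{\theta^2/\pi^2-1}$. The equilibrium measure has density*
$$\rho_\theta(x)=\frac1\theta\Big(1-\frac{|x|\sqrt{(x^2-A^2)_+}}{1+x^2}\Big),$$
*and*
$$c=\frac{\theta^2+\pi^2}{2\pi^2\theta},\qquad F(\theta)=\log\frac{2\theta}\pi+\frac{2\pi}\theta-\frac{\pi^2}{2\theta^2}-\frac32.$$
*For every $\theta>1/2$, the configuration $\{2\pi cN^2/\ell_i:\ell_i\ne0\}$ converges in law to $\mathrm{HP}_{2\theta,\theta-1}$.*

**Remark 4.2.** The function $F$ is $C^2$, and $F'''$ jumps by $2/\pi^3$ at $\theta=\pi$. This third-order transition marks the birth of the saturated interval $[-A,A]$, as in the Douglas–Kazakov transition [DK]. The limit theorem holds on both sides of the transition and at the critical point.

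*Proof.* On $\mathbb H$, define
$$\mathcal G(z)=\frac z{1+z^2}-\frac{\mathrm i\pi}\theta-\frac\pi\theta\,\frac{z\sqrt{A^2-z^2}}{1+z^2},$$
with the square root positive on the imaginary axis. The pole at $\mathrm i$ cancels, since $\sqrt{1+A^2}=\theta/\pi$. Moreover $\mathcal G(z)=1/z+O(z^{-2})$ at infinity, and $\mathcal G$ extends continuously to $\mathbb R$ with $\operatorname{Im}\mathcal G=-\pi\rho_\theta$. As $0\le\rho_\theta\le1/\theta$, it follows that $\rho_\theta$ is an admissible probability density with Stieltjes transform $\mathcal G$.

The even function $\Phi_\theta(x)=V(x)-2\int\log|x-y|\rho_\theta(y)\,dy$ satisfies
$$\Phi_\theta'(x)=V'(x)-2\operatorname{Re}\mathcal G(x)=\frac{2\pi}\theta\,\frac{x\sqrt{(A^2-x^2)_+}}{1+x^2}.$$
So $\Phi_\theta$ equals a constant $K_\theta$ on $|x|\ge A$, and is at most $K_\theta$ on $[-A,A]$. These are the sufficient conditions for minimality in [DZ, Theorem 1.1(4)]. Hence $\rho_\theta$ is the equilibrium density. Expanding it at infinity gives $c$.

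Integration by parts gives
$$\int(K_\theta-\Phi_\theta)\,dx=\frac{2\pi}\theta\int_{-A}^A\frac{x^2\sqrt{A^2-x^2}}{1+x^2}\,dx=\frac{(\theta-\pi)^2}\theta.$$
Let $\pi\le\theta<\vartheta$. By convexity of $E_V$,
$$\int(K_\theta-\Phi_\theta)(\rho_\theta-\rho_\vartheta)\,dx\le F(\vartheta)-F(\theta)\le\int(K_\vartheta-\Phi_\vartheta)(\rho_\theta-\rho_\vartheta)\,dx.$$
The difference $\rho_\theta-\rho_\vartheta$ equals $1/\theta-1/\vartheta$ on the smaller saturated interval, and it is at most that on the larger one. Therefore $F'(\theta)=(\theta-\pi)^2/\theta^3$. Integrating from $\pi$ gives the formula for $F$.

Finally, $V''$ is bounded, so Assumptions 1–3 hold with $a=\theta-1$ and $b=0$. Theorem 1.3 gives the last assertion. ∎

### 4.2. Continuous perturbations

*Proof of Theorem 1.4.* Assumptions 1 and 2 hold for every $\phi\in\mathcal C$, with $a=\theta-1$ and $b=0$.

**Step 1.** We choose the ball. Changing $\phi$ changes $E_V$ by at most the norm of the change. The minimizer is unique and the level sets are compact [DZ, Theorem 1.1], so $\mu_{\rm eq}$ depends continuously on $\phi$. At $\phi=0$ it is symmetric and has positive density. Hence, on a small ball $\mathcal B$,
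$$\mu_{\rm eq}([1,\infty))<\tfrac12,\qquad\mu_{\rm eq}((-\infty,-1])<\tfrac12.\tag{4.1}$$
In particular, one value of $\epsilon_0$ serves for all $\phi\in\mathcal B$, and the constant in (3.2) is uniform on $\mathcal B$. So $\mathfrak m$ is a uniform limit of continuous functions of $\phi$, and $c=\pi^{-1}\sqrt{(-\mathfrak m)_+}$ is continuous.

By Section 4.1, $c>0$ at $\phi=0$. After shrinking $\mathcal B$, we have $c>0$ on $\mathcal B$. Part 1 now follows from Theorem 1.3.

**Step 2.** Let $\theta$ be irrational, and fix a metric for weak convergence of laws on configurations. For $b\in\mathbb Q$ and $k\ge1$, let $\mathcal U_{b,k}$ be the set of $\phi\in\mathcal B$ with the following property: for some $N\ge k$, the law of the configuration in (1.5) is at distance less than $1/k$ from $\mathrm{HP}_{2\theta,\theta-1+\mathrm ib}$. This set is open. We show that it is dense.

Fix a smooth $\phi_0\in\mathcal B$. Let $g$ be smooth, with $|g|\le1$ and $g(x)=\operatorname{sgn}x$ for $|x|\ge1$. Consider the ensemble with
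$$V=\log(1+x^2)+\phi_0,\qquad W_N=\pi b\,g.$$
It satisfies Assumptions 1–3. By Theorem 1.3, its configuration (1.5) converges to $\mathrm{HP}_{2\theta,\theta-1+\mathrm ib}$.

We imitate this $W_N$ by a function in $\mathcal C$. Put $e_i=1$ for $i\le N/2$, and $e_i=-1$ otherwise. Since $\theta$ is irrational, the $N$ lattices $\mathbb Z+(N-i)\theta$ are disjoint. Linear interpolation therefore gives $f_N\in\mathcal C$, with $\|f_N\|_\infty\le2\pi|b|$, such that
$$f_N(\ell/N)=\pi b\,\big(g(\ell/N)-e_i\big)\mathbf 1_{|\ell|\le N}\qquad\text{for all }i\text{ and all }\ell\in\mathbb Z+(N-i)\theta.$$
On the event $\mathcal A_N=\{|\ell_{\lfloor N/2\rfloor}|\le N\}$, we have $g(\ell_i/N)=e_i$ whenever $|\ell_i|>N$. Thus, on $\mathcal A_N$,
$$\sum_if_N(\ell_i/N)=\sum_i\pi b\,g(\ell_i/N)-\pi b\sum_ie_i.$$
The last term is a constant. So the ensembles with $W_N=f_N$ and with $W_N=\pi bg$ coincide after conditioning on $\mathcal A_N$. Lemma 2.1 applies to both. By (4.1), $\mathcal A_N$ has probability tending to one under each, and hence their total variation distance tends to zero.

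The ensemble with $W_N=f_N$ is exactly the $N$-particle ensemble of the theorem for $\phi_N=\phi_0+f_N/(\theta N)$. We have $\phi_N\to\phi_0$, and so $c(\phi_N)\to c(\phi_0)$. Therefore $\phi_N\in\mathcal U_{b,k}$ for large $N$, and $\mathcal U_{b,k}$ is dense.

By Baire's theorem, $\bigcap_{b,k}\mathcal U_{b,k}$ is a dense $G_\delta$ subset of $\mathcal B$. On it, all the stated processes occur as subsequential limits. They are distinct, because by (R2) the law determines $b/(\pi\theta)$ as the limit in probability of $-h(x)/\log|x|$. ∎
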